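# Approximating the Gain from Capacity Planning in Stable Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clearinghouse with $B$ extra seats must decide where to place them so as to most improve the student-optimal stable matching. We give polynomial-time algorithms with guarantees on this improvement, for strict preferences and priorities, seats of equal cost, and no school-specific caps. Suppose that each student can gain from at most $L$ schools, and that $\rho B$ seats, with $\rho\ge L$, suffice to give a first choice to every student who can gain. If the budget must hold only in expectation, we compute a lottery over expansions that obtains a $1/\kappa$ fraction of the optimal gain, where
$$\kappa=L\bigl(1+\ln(\rho/L)\bigr).$$
Under the Unique Games Conjecture, every smaller factor is NP-hard to achieve, for all fixed $L$ and $\rho$. For deterministic expansions, $m$ schools and lists of any length, we show that $2aB$ seats recover a $1-e^{-a^2/m}$ fraction of the optimal gain. Both algorithms rest on a new family of valid inequalities.

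## 1. Introduction

School choice systems usually take capacities as given and compute a stable matching. Motivated by a shortage of seats in Chile, Bobbio et al. (2021) proposed to place a budget of additional seats after preferences are reported. They developed exact formulations and two heuristics, and found that one well-placed seat can benefit several students.

Their exact methods may take exponential time, and their heuristics have no performance guarantee. The usual route to a guarantee is closed because, as they showed, the objective is neither submodular nor supermodular in the capacities. Seats interact in complicated ways. A student who takes a new seat frees another one, and the resulting vacancy chains can merge, displace each other, or release cycles of exchanges.

The quantity to approximate also matters. The total rank of a matching contains a large part that no small expansion can change. An expansion can therefore be within a few percent of the optimal total and deliver little of the available improvement. In this paper, we study the *gain*: the improvement over the matching with no extra seats. We ask how much of the optimal gain can be secured in polynomial time.

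### 1.1. Contributions

*Valid inequalities.* Given a set of student-school pairs, we guarantee these admissions, let the vacancy chains run, and charge the extra seats of each school to its lowest-priority guaranteed student. We show that the charges on the pairs realized by any other expansion never exceed the size of that expansion (Lemma 2).

*The exact factor for budgets in expectation.* Rounding the resulting relaxation gives the factor $\kappa$ above, which is at most $L(1+\ln n)$ for $n$ students (Theorem 1). Every outcome of the lottery is the student-optimal stable matching of an expanded market. Under the Unique Games Conjecture the factor is optimal, including its constant (Theorem 3). The algorithm also gives deterministic guarantees when seats have a price, or when one budget is shared by many separate markets (Corollary 1).

*Deterministic expansions with arbitrary lists.* Adding $B$ seats to every school matches the optimum and uses $mB$ seats. For polynomially bounded ranks and penalties, we match it with $O(\sqrt{m\log n})\,B$ seats (Theorem 2). We do not know whether this exponent is optimal.

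### 1.2. Organization

Section 2 reviews related work. Section 3 presents the model and the relaxation, Section 4 the rounding algorithms, and Section 5 the lower bounds. Section 6 concludes. All proofs are in the Appendix.

## 2. Related Work

*Capacity expansion.* Bobbio et al. (2022) proved that the total rank is NP-hard to approximate within a polynomial factor under a strict budget. Abe et al. (2022) proposed a tree-search heuristic.

The approximation algorithms known to us concern a related problem: adding the fewest seats so that every student is assigned. Chen and Csáji (2023) ruled out constant factors and gave a factor equal to the number of unassigned students. Balasundaram et al. (2025) allowed school-specific costs and obtained the factor $m$, as well as a factor equal to the longest school list. For zero initial capacities and two distinct costs, they obtained a factor equal to the longest student list, with matching hardness under the Unique Games Conjecture. These results do not approximate the gain from a given budget.

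*Structure of stable matchings.* We describe matchings by cutoffs, as in Azevedo and Leshno (2016). Algorithm 1 is a form of the vacancy-chain process of Blum et al. (1997), and Chen and Csáji (2023) used a related computation. The proof of Lemma 2 adapts the counting argument of the classical decomposition lemma (Gale and Sotomayor 1985) to two different capacity vectors.

*Approximation techniques.* We use the round-or-cut method of Carr et al. (2000). Rounding by level sets is standard for submodular costs (Iwata and Nagano 2009), although our costs are not submodular. The square-root balance in Theorem 2 resembles that of Peleg (2007) for Red-Blue Set Cover. Our lower bound uses the subcube test of Bansal and Khot (2009) and the biased long code of Dinur and Safra (2005). Its new element is a market in which the same seats serve codes of many different biases.

## 3. Model

### 3.1. Stable Matching Problem

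There is a set $\mathcal S$ of $n$ students and a set $\mathcal C$ of $m$ schools. Student $s$ has a strict order $\succ_s$ over the schools she lists, followed by the option $\emptyset$ of being unassigned. School $c$ has capacity $q_c\in\mathbb Z_+$ and strictly ranks the $n_c$ students who list it. We write $\mathrm{pos}_c(s)\in\{1,\dots,n_c\}$ for the position of $s$ in this ranking, with 1 the best.

A matching respects lists and capacities. It is *stable* if no student prefers a school that has an empty seat or holds a student of lower priority. Deferred acceptance finds the stable matching that all students weakly prefer to every other (Gale and Shapley 1962).

### 3.2. Capacity Expansion

A *plan* is a vector $t\in\mathbb Z_+^{\mathcal C}$ of extra seats, with size $|t|=\sum_c t_c$. Let $\mu_t$ be the student-optimal stable matching for capacities $q+t$. We use the classical fact that $t\le t'$ implies $\mu_{t'}(s)\succeq_s\mu_t(s)$ for all $s$ (Gale and Sotomayor 1985).

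Each student has costs $r_{s,c}\in\mathbb Z_+$ that weakly increase down her list, ending with $r_{s,\emptyset}$. One example is the objective of Bobbio et al. (2021), where $r_{s,c}$ is the rank of $c$ and $r_{s,\emptyset}$ is a penalty at least as large as the list length. Another is *access*, where $r_{s,\emptyset}=1$ and all other costs are zero. Define
$$f(t)=\sum_s r_{s,\mu_t(s)},\qquad G(t)=f(0)-f(t).$$

**Problem 1.** Given an integer budget $B\ge1$, find a plan attaining $\mathrm{OPT}(B)=\max\{G(t):|t|\le B\}$.

Let $g_{s,c}=r_{s,\mu_0(s)}-r_{s,c}$. A pair $(s,c)$ is *useful* if $g_{s,c}>0$, and $\mathcal A$ is the set of useful pairs. Expansions harm no student, so $G(t)$ is the sum of $g_{s,c}$ over the useful pairs in $\mu_t$. Our bounds use two parameters.

- $L\ge 1$ bounds the number of useful pairs of any student. One may take the largest number of rejections that a student receives under the original capacities.
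- $\rho\ge1$ satisfies $\bar B\le\rho B$. Here the *saturation budget* $\bar B\le n$ is the size of a smallest plan $\bar t$ that gives her first choice to every student with a useful pair.

We set
$$\kappa(L,\rho)=L\int_0^{1/L}\min\{1/\theta,\rho\}\,d\theta=\begin{cases}\rho,&\rho\le L,\\ L\bigl(1+\ln(\rho/L)\bigr),&\rho\ge L.\end{cases}$$

### 3.3. Seat Inequalities

Given cutoffs $p_c\in\{0,\dots,n_c\}$, let $\nu_p(s)$ be the best school $c$ on the list of $s$ with $\mathrm{pos}_c(s)\le p_c$, or $\emptyset$ if there is none. Let $D_c(p)$ be the number of students with $\nu_p(s)=c$.

> **Algorithm 1 (Guaranteeing a set of pairs).** *Input:* $F\subseteq\mathcal A$.
> 1. For each school $c$ occurring in $F$, let $s^F_c$ be the lowest-priority student paired with it, and set $p_c=\mathrm{pos}_c(s^F_c)$. Set $p_c=0$ for the other schools.
> 2. While some school has $D_c(p)<q_c$ and $p_c<n_c$, increase its cutoff by one.
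> 3. Return the plan $t^F_c=\max\{D_c(p)-q_c,0\}$.

**Lemma 1.** *For every $(s,c)\in F$ we have $\mu_{t^F}(s)\succeq_s c$. If $t^F_c>0$, then $c$ occurs in $F$ and its final cutoff is $\mathrm{pos}_c(s_c^F)$.*

The next lemma compares $t^F$ with an arbitrary plan, which may place its seats at entirely different schools.

**Lemma 2.** *For every $F\subseteq\mathcal A$ and every plan $t$,*
$$\sum_{c:\,t^F_c>0}t^F_c\cdot\mathbf 1\bigl[\mu_t(s^F_c)=c\bigr]\le|t|.$$

In particular, if $\mu_t$ contains all pairs of $F$, then $|t^F|\le|t|$. Applied to the useful first choices, Algorithm 1 therefore computes $\bar t$.

**Example 1.** Schools $c_1,c_2,c_3$ have capacities $0,0,2$. For $i=1,2$, student $s_i$ lists $c_i$ and then $c_3$. Student $s_3$ lists only $c_3$ and has the lowest priority there. Write $i$ for the pair $(s_i,c_i)$. The sets $\{3\}$, $\{1,3\}$ and $\{2,3\}$ each need one seat, while $\{1,2,3\}$ needs two. Hence $F\mapsto|t^F|$ is not submodular. $\square$

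### 3.4. Cutting-plane Algorithm

Consider the following constraints on $x\in\mathbb R_+^{\mathcal A}$:
$$\sum_{c}x_{s,c}\le1\qquad\text{for all } s\in\mathcal S,\tag{1a}$$
$$x_{s,c}=0\qquad\text{if }\bigl|t^{\{(s,c)\}}\bigr|>B,\tag{1b}$$
$$\sum_{c:\,t_c^F>0}t^F_c\,x_{s^F_c,c}\le B\qquad\text{for all }F\subseteq\mathcal A.\tag{1c}$$
By Lemma 2, they hold for the incidence vector of $\mu_t$ whenever $|t|\le B$.

We do not separate the whole family (1c). We check it only on the level sets $F_\theta=\{(s,c):x_{s,c}\ge\theta\}$ of the current point, of which there are at most $|\mathcal A|+1$.

**Proposition 1.** *In polynomial time, one can find $x\ge0$ that satisfies (1a) and (1b), has $g\cdot x\ge\mathrm{OPT}(B)$, and has $|t^{F_\theta}|\le B/\theta$ for every $\theta>0$.*

## 4. Rounding Algorithms

### 4.1. Budgets in Expectation

> **Algorithm 2 (Threshold lottery).**
> 1. Compute $x$ as in Proposition 1, and draw $\theta$ uniformly from $(0,1/L]$.
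> 2. Return $t^{F_\theta}$ if it has at most $\bar B$ seats, and $\bar t$ otherwise.

**Theorem 1.** *Let $\kappa=\kappa(L,\rho)$. In deterministic polynomial time, one can compute an explicit lottery over plans with either of the following guarantees:*

1. $\mathbb E\,G(t)\ge\mathrm{OPT}(B)$ *and* $\mathbb E|t|\le\kappa B$;
2. $\mathbb E\,G(t)\ge\mathrm{OPT}(B)/\kappa$ *and* $\mathbb E|t|\le B$.

The lottery can be removed in two settings. In the first, the planner weighs the gain against a price per seat. In the second, one budget is shared by separate markets, such as grades or regions across which no student applies.

**Corollary 1.** *The following plans can be computed in polynomial time.*

1. *Given a price $\lambda\ge0$, a plan $t$ such that, for every plan $t'$,*
$$G(t)-\lambda|t|\ge G(t')-L(1+\ln n)\,\lambda|t'|.$$
2. *If the instance is a disjoint union of markets, each with saturation budget at most $b$, a plan with $|t|\le B+b$ and $G(t)\ge\mathrm{OPT}(B)/\kappa$.*

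### 4.2. Deterministic Plans with Arbitrary Lists

A fixed threshold misses students whose fractional assignment is spread thinly. Such a student can be served at many schools, so a small sample of schools is likely to contain one of them.

> **Algorithm 3 (Threshold and sample).** *Input:* an integer $1\le a\le m$.
> 1. Compute $x$ as in Proposition 1, and start from the plan $t^{F_{1/a}}$.
> 2. Draw $a$ schools independently and uniformly, and add $B$ seats for each draw.

**Theorem 2.** *For every integer $a\ge1$, one can compute in deterministic polynomial time a plan with*
$$|t|\le2aB\qquad\text{and}\qquad G(t)\ge\bigl(1-e^{-a^2/m}\bigr)\mathrm{OPT}(B).$$
*If $a\ge\sqrt{m\ln(1+f(0))}$, then $G(t)\ge\mathrm{OPT}(B)$.*

Applying the last statement to access for $B=1,\dots,n$ gives the following. For seats of equal cost, it reduces the dependence on $m$ in the bound of Balasundaram et al. (2025) from linear to a square root.

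**Corollary 2.** *If all lists are nonempty, the fewest extra seats for which a stable matching assigns every student can be approximated within $2\lceil\sqrt{m\ln(1+n)}\rceil$ in polynomial time.*

## 5. Complexity

The next theorem assumes the Unique Games Conjecture (Khot 2002), stated in Appendix C.2. A proof of the conjecture was recently announced (OpenAI 2026).

**Theorem 3.** *Assume the Unique Games Conjecture. Fix an integer $L\ge1$, a rational $\rho\ge1$ and $\varepsilon>0$. Consider access instances with $\bar B\le\rho B$ in which every student prefers at most $L$ schools to her assignment in $\mu_0$. Given such an instance and an integer $N\ge1$, it is NP-hard to distinguish between:*

- *$\mathrm{OPT}(B)\ge(\kappa(L,\rho)-\varepsilon)N$;*
- *every plan satisfies $G(t)\le\bigl((1+\varepsilon)|t|/B+\varepsilon\bigr)N$.*

The second bound is affine in $|t|$, so it also holds for lotteries. Thus, under the conjecture and unless P = NP, neither part of Theorem 1 holds with a constant smaller than $\kappa(L,\rho)$. The same is true for the rank objective with a polynomially large common penalty $P$. On these instances, its gain is within $nL$ of $P$ times the access gain.

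Finally, the logarithmic guarantee is unlikely to extend to deterministic plans in a single market. In *Minimum $k$-Union*, one chooses $k$ sets from a family $\mathcal F$ so as to minimize the size of their union. Chlamtáč et al. (2017) obtained the factor $O(|\mathcal F|^{1/4+\varepsilon})$ and gave evidence that this exponent is optimal.

**Proposition 2.** *Suppose that a polynomial-time algorithm finds a plan with $|t|\le\gamma B$ and $G(t)\ge\mathrm{OPT}(B)$ on access instances with $L=1$. Then Minimum $k$-Union has a $2\gamma$-approximation, where $\gamma$ is evaluated on markets of polynomial size.*

## 6. Conclusions

For budgets in expectation, we determined the best polynomial-time guarantee on the gain from extra seats, under the Unique Games Conjecture. The factor $L$ comes from choosing the school that serves each student. The logarithm comes from the merging of vacancy chains, and it remains even when each student is rejected only once.

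These guarantees are worst-case, and we have not tested the algorithms on data. The inequalities (1c) are valid for the exact formulations of Bobbio et al. (2021) and could be tried there as cuts. Two questions remain open. One is the correct exponent of $m$ in Theorem 2. The other concerns school-specific caps and prices, which Algorithm 1 does not respect.

## References

Abe K, Komiyama J, Iwasaki A (2022) Anytime capacity expansion in medical residency match by Monte Carlo tree search. *IJCAI*.

Azevedo EM, Leshno JD (2016) A supply and demand framework for two-sided matching markets. *J. Political Economy* 124(5).

Balasundaram H, Limaye G, Nasre M, Raja A (2025) Generalized capacity planning for the hospital-residents problem. arXiv:2503.23328.

Bansal N, Khot S (2009) Optimal long code test with one free bit. *FOCS*.

Blum Y, Roth AE, Rothblum UG (1997) Vacancy chains and equilibration in senior-level labor markets. *J. Economic Theory* 76(2).

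Bobbio F, Carvalho M, Lodi A, Rios I, Torrico A (2021) Capacity planning in stable matching. arXiv:2110.00734.

Bobbio F, Carvalho M, Lodi A, Torrico A (2022) Capacity variation in the many-to-one stable matching. arXiv:2205.01302.

Carr RD, Fleischer LK, Leung VJ, Phillips CA (2000) Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.

Chen J, Csáji G (2023) Optimal capacity modification for many-to-one matching problems. arXiv:2302.01815.

Chlamtáč E, Dinitz M, Makarychev Y (2017) Minimizing the union: Tight approximations for small set bipartite vertex expansion. *SODA*.

Dinur I, Safra S (2005) On the hardness of approximating minimum vertex cover. *Annals of Mathematics* 162(1).

Gale D, Shapley LS (1962) College admissions and the stability of marriage. *American Mathematical Monthly* 69(1).

Gale D, Sotomayor M (1985) Some remarks on the stable matching problem. *Discrete Applied Mathematics* 11(3).

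Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Iwata S, Nagano K (2009) Submodular function minimization under covering constraints. *FOCS*.

Khot S (2002) On the power of unique 2-prover 1-round games. *STOC*.

Manurangsi P (2017) Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. arXiv:1705.03581.

Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171(1).

OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math.

Peleg D (2007) Approximation algorithms for the Label-Cover$_{\rm MAX}$ and Red-Blue Set Cover problems. *J. Discrete Algorithms* 5(1).

## Appendix A. Appendix to Section 3

### A.1. Proof of Lemma 1

Let $p$ be the final cutoffs. The assignment $\nu_p$ respects the capacities $q+t^F$. Suppose that $s$ prefers $c$ to $\nu_p(s)$. Then $\mathrm{pos}_c(s)>p_c$, so $p_c<n_c$, and the stopping rule gives $D_c(p)\ge q_c$. Thus $c$ is full, and all its students have higher priority than $s$. Hence $\nu_p$ is stable, and $\mu_{t^F}(s)\succeq_s\nu_p(s)\succeq_s c$ for all $(s,c)\in F$.

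Immediately after $p_c$ is increased, $D_c(p)\le q_c$. Increasing another cutoff cannot increase $D_c(p)$. So if $t^F_c>0$, then $p_c$ was never increased. It is positive because $D_c(p)>0$, which proves the second claim. $\square$

### A.2. Proof of Lemma 2

Let $p$ be the final cutoffs for $F$, and write $\mu=\mu_t$. Call a school $c$ *covered* if $\mu(s)\succeq_s c$ for every $s$ with $\mathrm{pos}_c(s)\le p_c$. By stability of $\mu$,
$$\mu(s')=c\ \text{ and }\ \mathrm{pos}_c(s')\ge p_c\quad\Longrightarrow\quad c\text{ is covered}.\tag{2}$$
Let $K$ be the set of covered schools with $D_c(p)\ge q_c$. By Lemma 1 and (2), $K$ contains every school that contributes to the sum in the statement.

Take a student $s$ with $\nu_p(s)=c\in K$, and let $c'=\mu(s)$. Since $c$ is covered, $c'\succeq_s c$. If $c'\ne c$, the definition of $\nu_p$ gives $\mathrm{pos}_{c'}(s)>p_{c'}$. Then $c'$ is covered by (2), and $D_{c'}(p)\ge q_{c'}$ by the stopping rule. In both cases $c'\in K$.

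Thus every student whom $\nu_p$ assigns to $K$ is also assigned to $K$ by $\mu$, and
$$\sum_{c\in K}(q_c+t^F_c)=\sum_{c\in K}D_c(p)\le\sum_{c\in K}(q_c+t_c).$$
Cancelling the original capacities gives $\sum_{c\in K}t_c^F\le|t|$. $\square$

### A.3. Proof of Proposition 1

For an integer $\omega$, let $\mathcal Q_\omega$ be the polytope defined by $x\ge0$, (1a)–(1c) and $g\cdot x\ge\omega$. Each inequality has polynomial encoding length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it or declares it empty in polynomial time (Grötschel et al. 1988).

We answer a query $x$ by checking the explicit constraints, and (1c) for the level sets of $x$. If one fails, we return it. Otherwise we stop and accept $x$. Until we stop, the run coincides with a run that uses a true separation oracle. Hence, in polynomial time, we either obtain a point that passes all checks or correctly conclude that $\mathcal Q_\omega$ is empty. In the latter case $\omega>\mathrm{OPT}(B)$.

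The value $\omega=0$ succeeds and $\omega=f(0)+1$ fails. Bisection finds $\omega$ that succeeds while $\omega+1$ fails. The accepted point has $g\cdot x\ge\omega\ge\mathrm{OPT}(B)$. Every variable in (1c) for $F_\theta$ is at least $\theta$, so $\theta|t^{F_\theta}|\le B$. $\square$

## Appendix B. Appendix to Section 4

The useful schools of student $s$ form an initial segment $c_1\succ_s\dots\succ_s c_k$ of her list, with $k\le L$. For $j\le k$, put
$$\Delta_{s,j}=g_{s,c_j}-g_{s,c_{j+1}}\ge0,\qquad X_{s,j}=\sum_{i\le j}x_{s,c_i}\le1,$$
where $g_{s,c_{k+1}}$ is read as zero. Then
$$G(t)=\sum_{s,j}\Delta_{s,j}\,\mathbf 1[\mu_t(s)\succeq_s c_j],\qquad g\cdot x=\sum_{s,j}\Delta_{s,j}X_{s,j}.\tag{3}$$

### B.1. Proof of Theorem 1

Let $t$ be the output of Algorithm 2. It takes at most $|\mathcal A|+1$ values, whose probabilities can be read from $x$. Since $|t|\le\min\{B/\theta,\rho B\}$, we have $\mathbb E|t|\le\kappa B$.

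If $\theta\le\max_{i\le j}x_{s,c_i}$, then $\mu_t(s)\succeq_s c_j$, by Lemma 1 or by the definition of $\bar t$. Since $j\le L$,
$$\Pr[\mu_t(s)\succeq_s c_j]\ge\min\Bigl\{1,\;L\max_{i\le j}x_{s,c_i}\Bigr\}\ge X_{s,j}.$$
By (3), $\mathbb E\,G(t)\ge g\cdot x\ge\mathrm{OPT}(B)$. This proves part 1.

If $\mathbb E|t|\le B$, the same lottery proves part 2. Otherwise, use it with probability $B/\mathbb E|t|\ge1/\kappa$, and use the empty plan with the remaining probability. $\square$

### B.2. Proof of Corollary 1

For part 1, apply Theorem 1(1) with each $B=1,\dots,n$ and $\rho=n$, so that $\kappa\le L(1+\ln n)$. Among the empty plan and all plans in these lotteries, choose one that maximizes $G(t)-\lambda|t|$. Its value is nonnegative and at least $\mathrm{OPT}(B)-\lambda\kappa B$ for every $B\le n$. Larger plans $t'$ have no more gain than $\bar t$, so the claim follows.

For part 2, gains and sizes add across markets. Restrict each plan in the lottery of Theorem 1(2) to each market. Replace any restriction with more than $b$ seats by the saturating plan of that market.

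Now choose a distribution over these plans in each market, maximizing total expected gain subject to at most $B$ expected seats. This linear program has value at least $\mathrm{OPT}(B)/\kappa$. It has one constraint per market and one budget constraint. In a basic optimal solution, at most one market therefore mixes, and it mixes two plans. Choosing the one with larger gain adds at most $b$ seats. $\square$

### B.3. Proof of Theorem 2

If $a>m$, add $B$ seats to every school. Otherwise run Algorithm 3, each step of which uses at most $aB$ seats.

If $x_{s,c}>0$, then (1b) and Lemma 1 show that $t^{\{(s,c)\}}$ consists of at most $B$ seats, all at $c$. By monotonicity, drawing $c$ gives $s$ this school or a better one. Let $E_{s,j}$ be the event that, for some $i\le j$, either $x_{s,c_i}\ge1/a$, or $x_{s,c_i}>0$ and $c_i$ is drawn. By (3),
$$G(t)\ge\hat G:=\sum_{s,j}\Delta_{s,j}\mathbf 1[E_{s,j}].$$

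If some $i\le j$ has $x_{s,c_i}\ge1/a$, the event is certain. Otherwise at least $aX_{s,j}$ of these variables are positive, and
$$\Pr[E_{s,j}]\ge1-\Bigl(1-\frac{aX_{s,j}}m\Bigr)^a\ge1-e^{-a^2X_{s,j}/m}\ge\bigl(1-e^{-a^2/m}\bigr)X_{s,j}.$$
The last step uses concavity on $[0,1]$. Thus $\mathbb E\hat G\ge(1-e^{-a^2/m})\mathrm{OPT}(B)$. The expectation of $\hat G$ given any initial draws is explicit, so we can fix the draws one at a time without decreasing it.

If $a^2\ge m\ln(1+f(0))$, then $e^{-a^2/m}\mathrm{OPT}(B)<1$. Gains are integers, so $G(t)\ge\mathrm{OPT}(B)$. $\square$

## Appendix C. Appendix to Section 5

### C.1. From Networks to Markets

A *network* is a disjoint union of components whose nodes are arranged in levels $0,\dots,h$. Each node $\alpha$ has a positive integer width $W_\alpha$. Links, also of positive integer width, go from one level to the next within a component. For every node $\alpha$ below level $h$, the links leaving it have total width $W_\alpha$. An *option* is a nonempty set of nodes. We are also given *applicants*, each with an ordered list of between one and $L$ options.

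A set $T$ of nodes is *self-supporting* if every link leaving a node of $T$ ends in $T$, and every $\alpha\in T$ above level 0 receives links from $T$ of total width at least $W_\alpha$.

**Lemma 3.** *In time polynomial in these data, with widths in unary, one can build a market with the following properties. The students unassigned in $\mu_0$ are exactly the applicants, and every student prefers at most $L$ schools to her assignment in $\mu_0$. Moreover:*

1. *If $T$ is self-supporting, some plan assigns every applicant who lists an option contained in $T$. Its size is at most the total width of the level-0 nodes of $T$ plus the number of applicants. If $T$ contains all nodes, this plan gives every student her first choice.*
2. *For every plan $t$, there is a set of* open *nodes such that every assigned applicant lists an option whose nodes are all open, and*
$$\sum_{\text{components}}\ \max_j\ (\text{total width of the component's open nodes at level }j)\le|t|.$$

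*Proof.* An *arc of width $w$* from school $c$ to school $c'$ is a group of $w$ students, called movers, with the list $c\succ c'$. The capacity of a school is the total width of its entering arcs. It ranks the movers of its entering arcs first, then those of its leaving arcs, one arc after another, and then any applicants. We create the following schools and arcs.

- Each node $\alpha$ has an entry school, one junction school for each listed option containing $\alpha$, and an exit school. These are joined in a path, the *wire* of $\alpha$, by arcs of width $W_\alpha$.
- Each link becomes an arc of the same width, from the exit school of its tail to the entry school of its head.
- Each listed option $e$ has an option school. A directed *cycle* of arcs of width $\sum_{\alpha\in e}W_\alpha$ passes through this school and the junctions belonging to $e$. At a junction, the leaving wire arc has priority over the leaving cycle arc.

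Each applicant lists the schools of her options.

In any stable matching for capacities $q+t$, every mover is assigned, because her second school has room for its whole top-priority group. The original capacities sum to the number of movers. Hence no applicant is assigned in $\mu_0$, and $\mu_t$ leaves at most $|t|$ seats empty.

The *flow* of an arc is the number of its movers who obtain their first choice. The arc is *saturated* if its flow equals its width. If the flow entering $c$ is $\mathrm{in}(c)$, then $\mathrm{in}(c)+t_c$ seats of $c$ are not used by its top-priority group. Stability gives the following rule.

> (∗) These seats go to the movers of the leaving arcs, in priority order. A seat goes to an applicant or stays empty only if all leaving arcs are saturated.

*Part 1.* Saturate the wires of the nodes in $T$, the links leaving these nodes, and the cycles of the options contained in $T$. All other movers take their second choice. Assign each applicant to her best option contained in $T$, if any, and add a seat for her there. Add $W_\alpha$ seats at the entry school of each level-0 node $\alpha\in T$. Since $T$ is self-supporting, capacities are respected.

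A school that some student prefers to her assignment is of one of three kinds: a school on the wire of a node outside $T$, the school of an option not contained in $T$, or a junction with a saturated wire and an empty cycle. In each case it is full of students with higher priority than hers. The matching is therefore stable, and $\mu_t$ is at least as good for everyone. If $T$ contains all nodes, everyone has her first choice.

*Part 2.* Consider the flows of $\mu_t$. Call a node open if the last arc of its wire is saturated. By (∗), flow never decreases along a wire, so one saturated wire arc makes the node open.

Suppose that an applicant is assigned to the school of $e$. Then the first arc of its cycle carries $\sum_{\alpha\in e}W_\alpha$. By (∗), the cycle flow drops by at most $W_\alpha$ at the junction of $\alpha$. So the cycle brings at least $W_\alpha$ to this junction, which saturates its leaving wire arc. All nodes of $e$ are open.

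Fix a component. Let $\Phi_j$ be the total flow into its level-$j$ exit schools, and let $Z_j$ be the number of empty seats at its level-$j$ entry schools. An exit school below level $h$ passes on at least the flow it receives, because its leaving arcs have total width $W_\alpha$. Flow reaching an entry school either continues along the wire or leaves seats empty. Hence $\Phi_j\le Z_{j+1}+\Phi_{j+1}$ for $j<h$.

The level-$h$ exit schools have at least $\Phi_h$ empty seats. Thus the component has at least $\Phi_j$ empty seats for every $j$, and $\Phi_j$ is at least the width of its open level-$j$ nodes. Summing over components proves the inequality. $\square$

### C.2. Background

A *unique game* is a bipartite graph with sides $U$ and $V$, a label set $[R]$, and a permutation $\pi_{uv}$ of $[R]$ for each edge. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The value of the game is the largest fraction of edges that a labeling satisfies. We use the conjecture in its standard equivalent form in which the graph is regular on each side.

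**Unique Games Conjecture.** *For every $\eta>0$ there is $R$ for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

Let $\Omega$ be a finite set with the uniform measure. For $\varphi:\Omega^R\to\{0,1\}$, let $\mathrm{Inf}^{\le d}_\ell(\varphi)$ be the degree-$d$ influence of coordinate $\ell$. These influences sum to at most $d$. For $z\in\Omega^R$ and $J\subseteq[R]$, let $C_J(z)$ be the set of points that agree with $z$ outside $J$. We use the following form of the "It Ain't Over Till It's Over" theorem.

**Lemma 4** (Mossel et al. 2010; see Manurangsi 2017, Theorem 11 and footnote 6). *For every $\Omega$ and $\delta\in(0,1)$ there are $\tau\in(0,1]$ and positive integers $d,k_0$, independent of $R$, with the following property. Suppose that $\varphi_1,\dots,\varphi_{k_0}:\Omega^R\to\{0,1\}$ have means at most $1-\delta$, and no coordinate has degree-$d$ influence above $\tau$ on two of them. Let $z$ be uniform, and let $J$ contain each coordinate independently with probability $\delta$. Then the probability that all the functions equal 1 throughout $C_J(z)$ is less than $\delta$.*

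### C.3. Proof of Theorem 3

*Parameters.* If $\rho\le L$, let $h=0$ and $\beta_0=1/\rho$. Otherwise choose rationals $1/\rho=\beta_0<\dots<\beta_h=1/L$. Put $w_j=1/\beta_j-1/\beta_{j+1}$ for $j<h$, and $w_h=1/\beta_h$. Then
$$\sum_{i\ge j}w_i=1/\beta_j.\tag{4}$$
Let $\kappa'=\sum_jw_j\min\{1,L\beta_j\}$. If $\rho\le L$, then $\kappa'=\rho$. Otherwise
$$\kappa'=L\Bigl(1+\sum_{j<h}\frac{\beta_{j+1}-\beta_j}{\beta_{j+1}}\Bigr),$$
which tends to $\kappa(L,\rho)$ as the sequence is refined. Fix a sequence with $\kappa'\ge\kappa(L,\rho)-\varepsilon/2$.

Let $Q\ge2$ be a common denominator of $1/L$ and the $\beta_j$, and let $\Omega=\mathbb Z_Q$. For $0\le i<L$, let $I_{j,i}$ be the cyclic interval of $\beta_jQ$ elements starting at $iQ/L$. For fixed $j$, these intervals cover a $\min\{1,L\beta_j\}$ fraction of $\Omega$.

Fix a small rational $\delta>0$, and take $\tau,d,k_0$ from Lemma 4. Choose $k$ with $\Pr[\mathrm{Bin}(k,\delta)<k_0]\le\delta$. We reduce from unique games with $\eta=\delta\tau^2/(kd)^2$.

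*The network.* There is one component for each $v\in V$. Let $P_j$ be the distribution on subsets of $[R]$ that includes each label independently with probability $\beta_j$. Couple $y\sim P_j$ with $y'\sim P_{j+1}$ by keeping each element of $y'$ independently with probability $\beta_j/\beta_{j+1}$. Write $P_j(y,y')$ for the joint probability.

For $y\subseteq[R]$, the node $(v,j,y)$ has width $W P_j(y)/\beta_j$. The link from $(v,j,y)$ to $(v,j+1,y')$ has width $W P_j(y,y')/\beta_j$. Nodes and links of width zero are omitted, and $W$ is chosen below. The links leaving a node have the required total width.

*The applicants.* A level-$j$ *test* consists of a uniform $u\in U$, independent uniform neighbors $v_1,\dots,v_k$ of $u$, and a pair $(z,J)$ as in Lemma 4. For $0\le i<L$, it defines the option
$$e_i=\Bigl\{\bigl(v_b,\ j,\ \pi_{uv_b}(\{\ell:z'_\ell\in I_{j,i}\})\bigr):\ b\in[k],\ z'\in C_J(z)\Bigr\}.$$
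For each level-$j$ test of probability $\xi$, create $Nw_j\xi$ applicants who list $e_0,\dots,e_{L-1}$, with repetitions removed. By regularity, a polynomially bounded $N$ makes all these numbers integers. By (4), there are $\rho N$ applicants.

Choose a polynomially bounded integer $W$ that makes all widths integers and satisfies $\rho N\le\delta W|V|$. Apply Lemma 3, and set
$$B=W|V|+\rho N\le(1+\delta)W|V|.$$
The links into $(v,j+1,y')$ have total width $WP_{j+1}(y')/\beta_j$, which is at least the width of this node. So the set of all nodes is self-supporting, and $\bar B\le\rho W|V|+\rho N\le\rho B$.

*Completeness.* Suppose that $\sigma$ satisfies at least a $1-\eta$ fraction of the edges. Let $T=\{(v,j,y):\sigma(v)\in y\}$. Links go from sets to supersets, so links leaving nodes of $T$ end in $T$. A node $(v,j+1,y')\in T$ receives from $T$ the width
$$\frac{W}{\beta_j}\,P_{j+1}(y')\,\frac{\beta_j}{\beta_{j+1}},$$
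which is exactly its own width. Thus $T$ is self-supporting. Its level-0 nodes have total width $W|V|$, so the plan of Lemma 3(1) has at most $B$ seats.

A level-$j$ test has an option contained in $T$ whenever three conditions hold: its $k$ edges are satisfied, $\sigma(u)\notin J$, and $z_{\sigma(u)}\in\bigcup_iI_{j,i}$. This has probability at least $(1-k\eta)(1-\delta)\min\{1,L\beta_j\}$. Since $k\eta\le\delta$,
$$\mathrm{OPT}(B)\ge(1-2\delta)\kappa'N.\tag{5}$$

*Soundness.* Suppose that the game has value at most $\eta$. Fix a plan $t$ and its open nodes. Call $v$ *full at level $j$* if $(v,j,y)$ is open with probability greater than $1-\delta$ for $y\sim P_j$. Let $\psi_j$ be the fraction of $V$ that is full at level $j$.

If $j$ is the lowest level at which $v$ is full, its open nodes at that level have width at least $(1-\delta)W/\beta_j$. By (4), the weights $w_i$ of all levels at which $v$ is full sum to at most $1/\beta_j$. Lemma 3(2) therefore gives
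$$(1-\delta)\,W|V|\sum_jw_j\psi_j\le|t|.\tag{6}$$

Fix $j$. Call $u\in U$ *heavy* if at least a $1-\delta$ fraction of its neighbors are full at level $j$. By regularity, at most a $\psi_j/(1-\delta)$ fraction of $U$ is heavy. We claim that, for each $i$, a random level-$j$ test satisfies
$$\Pr[u\text{ is not heavy and all nodes of }e_i\text{ are open}]\le3\delta.\tag{7}$$

Let $\varphi_v(z)$ indicate that the node $(v,j,\{\ell:z_\ell\in I_{j,i}\})$ is open. Its mean is at most $1-\delta$ unless $v$ is full at level $j$. Let $\Lambda_v=\{\ell:\mathrm{Inf}_\ell^{\le d}(\varphi_v)>\tau\}$, so that $|\Lambda_v|\le d/\tau$.

Let $\varphi_{uv}(z)$ indicate that $(v,j,\pi_{uv}(\{\ell:z_\ell\in I_{j,i}\}))$ is open. This function is $\varphi_v$ with its coordinates permuted, and its set of influential coordinates is $\pi_{uv}^{-1}(\Lambda_v)$. All nodes of $e_i$ are open exactly when every $\varphi_{uv_b}$ equals 1 throughout $C_J(z)$.

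Let $\zeta$ be the probability that $\pi_{uv}^{-1}(\Lambda_v)$ and $\pi_{uv'}^{-1}(\Lambda_{v'})$ intersect, for uniform $u$ and independent uniform neighbors $v,v'$. Label each $v$ with a uniform element of $\Lambda_v$. Independently, label each $u$ by drawing a neighbor $v'$ and a uniform element of $\pi^{-1}_{uv'}(\Lambda_{v'})$. Use any label when the set is empty. In expectation, this labeling satisfies at least a $\zeta(\tau/d)^2$ fraction of the edges. Hence $\zeta\le\eta(d/\tau)^2=\delta/k^2$.

The event in (7) is covered by the following three events.

1. The vertex $u$ is not heavy, and fewer than $k_0$ of the $v_b$ fail to be full. This has probability at most $\delta$ by the choice of $k$.
2. Two of the $k$ functions $\varphi_{uv_b}$ share an influential coordinate. This has probability at most $k^2\zeta\le\delta$.
3. Some $k_0$ of the $v_b$ are not full, no two functions share an influential coordinate, and all functions equal 1 throughout $C_J(z)$. This has probability at most $\delta$ by Lemma 4.

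This proves (7). By Lemma 3(2), the fraction of level-$j$ applicants who are assigned is at most $\psi_j/(1-\delta)+3L\delta$. Summing over levels and using (6),
$$G(t)\le N\sum_jw_j\Bigl(\frac{\psi_j}{1-\delta}+3L\delta\Bigr)\le N\Bigl(\frac{1+\delta}{(1-\delta)^2}\cdot\frac{|t|}{B}+3L\rho\delta\Bigr).\tag{8}$$
For sufficiently small $\delta$, (5) and (8) give the two cases of the theorem. $\square$

### C.4. Proof of Proposition 2

We may assume that $k\ge1$ and that all sets are nonempty. Apply Lemma 3 to a network with one component and one level. Its nodes are the elements, each of width $W=|\mathcal F|$. Each set is an option, listed by one applicant.

Suppose that an optimal union has $\omega\ge1$ elements. By Lemma 3(1), $\mathrm{OPT}(2W\omega)\ge k$. With this budget, the algorithm assigns at least $k$ applicants using at most $2\gamma W\omega$ seats. By Lemma 3(2), the union of their sets has at most $2\gamma\omega$ elements. Trying every value of $\omega$ completes the proof. $\square$
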